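# Exact Observability Conditions for Bias-Free Inertial Navigation in a Bounded Workspace using Four Ultra-wideband Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time Difference Of Arrival (TDOA) readings from four Ultra-wideband (UWB) anchors do not determine position: throughout an open region, a second "ghost" point gives the same readings. This paper determines exactly when an Inertial Measurement Unit (IMU) removes the ambiguity, for non-coplanar anchors, a bias-free IMU, and bounded motion that keeps away from the anchors. The main tool is a rigidity theorem: a proper rigid motion carries only finitely many points to their ghosts, unless it is a half-turn of one of two explicit types. With a six-axis IMU, attitude, position, and velocity are uniformly and globally observable if and only if the vehicle does not linger near a vertical line or near one of at most two explicit one-dimensional sets. These sets are absent for almost every layout, and for every layout on two heights. Four anchors then need exactly the same excitation as a perfect position sensor, which is never true of three. The exact condition for known attitude is also obtained. Under these conditions, a linear filter followed by a polynomial minimization converges exponentially from any initialization.

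**Index Terms.** Ultra-wideband, inertial navigation, TDOA ambiguity, global observability, critical configurations.

## I. Introduction

Indoor vehicles often navigate by combining an IMU with TDOA readings from fixed UWB anchors. Every anchor has to be mounted, synchronized, and kept in view, so the number of anchors required is a basic design question. The observer of Hashim et al. [1] assumes that four anchors define the position uniquely. However, the rows of its regression matrix sum to zero, so with four anchors the matrix that it inverts is singular. It also needs a magnetometer, which had to be simulated because the flight data [2] come from a six-axis IMU.

The difficulty with four anchors is intrinsic. The twofold ambiguity of static positioning is well understood [3]–[7]: two points give the same readings when they are the foci of a hyperboloid of revolution with all anchors on one sheet [6]. Inertial fusion is expected to reject the wrong point as the vehicle moves [8], but the available guarantees concern other settings. Pseudorange observers remove the ambiguity by further transmitters or prior knowledge [9]. The analysis in [10] is local and uses ranges. The observers in [11], [12] use an additional vector measurement and a uniform observability hypothesis, while [13] dispenses with the magnetometer but measures position directly. None of these works identifies the motions along which the ghost survives.

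*Contributions.* For four non-coplanar anchors, a bias-free IMU, and bounded motion away from the anchors, this paper gives:

1. A complete classification of the rigid motions that carry infinitely many points to their ghosts, together with its infinitesimal counterpart (Theorem 1).
2. Necessary and sufficient conditions for uniform global observability, with and without known attitude (Theorem 2). For almost every layout, any persistent horizontal movement is enough, even back and forth along one segment.
3. A finite-dimensional observer that converges exponentially under these conditions and tolerates small measurement errors (Theorem 3).

Section II fixes notation. Section III describes the measurements and the problem. Section IV classifies the ghost curves. Section V derives the observability conditions and the observer, and shows the limits of the results. Section VI gives examples, and Section VII concludes.

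## II. Preliminaries and Math Notation

For $p\in\mathbb R^3$, $p_h\in\mathbb R^2$ is the horizontal part and $p_z$ is the height. Horizontal vectors are identified with elements of $\mathbb R^2$. The vertical unit vector is $e_3$, $J$ is the quarter turn of $\mathbb R^2$, and $[p]_\times p'=p\times p'$.

Let $\mathbb G$ be the group of maps $S(P)=\Theta P+D$ with $\Theta\in\mathbb{SO}(3)$ and $\Theta e_3=e_3$. These are the rigid motions that preserve gravity. Its Lie algebra $\mathfrak g$ consists of the vector fields $\xi(P)=\theta e_3\times P+D$. A *half-turn* is a rotation by $\pi$ about a vertical line, with no translation along it.

Three standard facts are used.

- **Bézout.** Two coprime polynomials in two variables have finitely many common zeros.
- **Chevalley.** The image of a complex algebraic set under a polynomial function is finite or has finite complement in $\mathbb C$.
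- **Markov.** If a vector polynomial $D(t)$ of degree at most two satisfies $|D|\le M$ on an interval of length $T$, then $|\dot D|\le 8M/T$ and $|\ddot D|\le16M/T^2$ there.

The next lemma is part of Dupin's classical theory of focal conics.

**Lemma 1.** *Consider a line or a nondegenerate real conic in $\mathbb R^3$. The points $h$ for which $|P-h|^2$ agrees on this curve with the square of an affine function of $P$ all lie in one plane.*

*Proof.* For a line, $|P-h|^2$ must have a real zero, so $h$ is on the line.

For a conic, choose orthonormal coordinates with the origin at a vertex and the $X$-axis along the focal axis. The conic is then $Z=0$, $Y^2=g_2X^2+g_1X$, with $g_2\ge-1$. The functions $1,X,Y,X^2,XY$ are linearly independent on it. Comparing coefficients in $|P-h|^2=(l_0+l_1X+l_2Y)^2$ gives
$$|h|^2=l_0^2,\qquad h_Y=-l_0l_2,\qquad l_1l_2=0,\qquad 1+g_2=l_1^2+l_2^2g_2 .$$
If $h_Y\ne0$, then $0<l_2^2\le1$ and $l_1=0$. Hence $1=-g_2(1-l_2^2)\le1-l_2^2<1$, which is impossible. Thus $h_Y=0$. ∎

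## III. UWB, IMU, and Navigation

Write the anchors as $h_i=(y_i,z_i)$ with $y_i\in\mathbb R^2$, and let $r_i(P)=|P-h_i|$. The tag measures
$$\tau(P)=(d_2,d_3,d_4),\qquad d_i=r_i(P)-r_1(P).$$

**Assumption 1.** The four anchors are not coplanar.

Let $o$ and $\varrho$ be the center and radius of their circumsphere. Define $u=u(P)\in\mathbb R^3$ and $\ell=\ell(P)\in\mathbb R$ by
$$u\cdot(h_i-h_1)=d_i,\qquad \ell=r_i+u\cdot(P-h_i).\tag{1}$$
The number $\ell$ does not depend on $i$, and $u$ and $\tau$ determine each other.

A *ghost* of $P$ is a point $Q\ne P$ with $\tau(Q)=\tau(P)$. A *null vector* at a point $P$ other than an anchor is a vector $w\neq0$ with $d\tau(P)w=0$. The two notions can be treated together:

- For a ghost, put $\varepsilon=1$, $m=\frac{P+Q}2$, $w=\frac{Q-P}2$, and $c=\frac{r_i(P)-r_i(Q)}2$.
- For a null vector, put $\varepsilon=0$, $m=P$, and $c=w\cdot(h_i-P)/r_i(P)$.

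In both cases $c$ is independent of $i$, and $w\cdot(h_i-m)=c\,(r_i(P)-\varepsilon c)$. Assumption 1 gives $c\ne0$. Therefore
$$w=cu,\qquad P=m-\varepsilon w,\qquad r_i(P)=u\cdot(h_i-m)+\varepsilon c .\tag{2}$$
Squaring the last equation yields
$$\big(u\cdot(h_i-m)\big)^2=|h_i-m|^2+\varepsilon c^2(|u|^2-1).\tag{3}$$
We have $|c|\le|w|$, and $|u|=1$ in (3) would put all anchors on a line. Hence
$$|u|>1,\qquad \ell=\varepsilon c\,(1-|u|^2).\tag{4}$$

The following description is known in substance [3], [4], [6].

**Lemma 2.** *Let $P$ not be an anchor.*

- *If $|u|\le1$, then $\ell>0$ and $P$ has neither a ghost nor a null vector.*
- *If $|u|>1$ and $\ell\ne0$, then $P$ has exactly one ghost, $P+2\ell u/(1-|u|^2)$, and no null vector.*
- *If $\ell=0$, then $P$ has no ghost, and its null vectors are the nonzero multiples of $u$.*

*Proof.* Uniqueness and nonexistence follow from (2) and (4). If $\ell=0$, then $u\cdot(h_i-P)/r_i=1$ for all $i$. So $u$ is a null vector and $|u|>1$. Also $\ell\ge r_i(1-|u|)$, which gives $\ell>0$ when $|u|\le1$.

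For $|u|>1$, put $c=\ell/(1-|u|^2)$. Expansion gives $|P+2cu-h_i|^2=(r_i-2c)^2$. The lower bound on $\ell$ gives $c\le r_i/(1+|u|)<r_i/2$. All four ranges therefore change by $-2c$. ∎

Call $\mathcal G=\{P:|u(P)|\ge1\}$ the *ghost zone*. It contains a neighborhood of each anchor. For example, at $P=h_1$ we have $u\cdot(h_i-h_1)=|h_i-h_1|$ for three independent edges, which forces $|u|>1$.

For every $u\in\mathbb R^3$, define $k(u)\in\mathbb R^3$ and $\kappa(u)\in\mathbb R$ by affine interpolation at the anchors:
$$|h_i|^2-(u\cdot h_i)^2=2k(u)\cdot h_i-\kappa(u),\qquad \Delta(u)=\kappa(u)-|k(u)|^2 .\tag{5}$$
Then $k(u)=o-K(u)$, where $K$ is a vector of quadratic forms. Likewise $\kappa$ is a constant plus a quadratic form, and $\Delta(0)=-\varrho^2$. Equation (3) is equivalent to
$$k(u)=m-(u\cdot m)u,\qquad \kappa(u)=|m|^2-(u\cdot m)^2+\varepsilon c^2(|u|^2-1).\tag{6}$$

The navigation state $\mathbf X=(R,P,V)$ obeys
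$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+\mathsf g,\tag{7}$$
where $\mathsf g$ is gravity. The IMU supplies $\Omega$ and $a$ without bias. The accelerometer is not assumed to point along gravity.

**Assumption 2.** The signals $\Omega$, $a$, and $V$ are bounded on $t\ge0$, and $P(t)$ stays in a compact set $\mathcal W$ containing no anchor.

A *candidate* is any solution $\hat{\mathbf X}$ of (7) with the same $\Omega$ and $a$. It need not stay in $\mathcal W$. This is the *six-axis case*. In the *known-attitude case*, candidates must also satisfy $\hat R=R$.

The motion is *uniformly observable* if there are $T,\gamma>0$ such that, for every candidate and every $t\ge T$,
$$\int_{t-T}^t|\tau(\hat P)-\tau(P)|^2\,ds\ \ge\ \gamma\min\{1,\|\hat{\mathbf X}(t)-\mathbf X(t)\|^2\}.\tag{8}$$
Here the norm is the sum of the attitude, position, and velocity errors. The minimum is needed because $\tau$ is bounded.

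## IV. Classification of Ghost Curves

Let $S$ be the half-turn about a vertical line $L$, and place the origin on $L$. Call $S$ *critical* in either of two cases.

**Type I.** The line $L$ contains $o$. With the origin at $o$, there are a horizontal unit vector $e$ and numbers $A,B$ such that
$$e\cdot h_i=\sqrt{A+Bz_i}\quad(i=1,\dots,4),\qquad A>|B|\varrho .$$

**Type II.** The four heights are distinct, at least one point $P$ has $SP$ as its ghost, and
$$\sum_{i=1}^4\frac{y_iy_i^\top}{\prod_{j\ne i}(z_i-z_j)}=0 .$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Let $S\in\mathbb G$. The set of points $P$ for which $SP$ is a ghost of $P$ is infinite if and only if $S$ is a critical half-turn. In that case it is the one-dimensional set*
$$\Big\{\pm\sqrt{\tfrac{\Delta(u)}{|u|^2-1}}\;u+k_z(u)e_3\ :\ u\in\mathcal U\Big\},\tag{9}$$
*where $\mathcal U=\{u\in\mathbb R^2:\ k_h(u)=0,\ \Delta(u)>0,\ u\cdot y_i>0\text{ for all }i\}$.*

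*(ii) For every $\xi\in\mathfrak g$, there are only finitely many $P$ at which $\xi(P)$ is a null vector.*

*(iii) A layout has at most two critical half-turns. The layouts that have one form a null set in $\mathbb R^{12}$. A layout whose anchors occupy only two heights has none.*

The proof does not use the physical meaning of "vertical". Since every proper rigid motion is a screw about some axis, the theorem applies to all of them.

*Proof.* Parts (i) and (ii) are proved together. We take $\varepsilon=1$ and $Q=SP$ in (i), and $\varepsilon=0$ and $w=\xi(P)$ in (ii). A point $P$ of the set in question is called a *solution*.

**Step 1: translations.** Suppose $\Theta=I$ in (i), or $\theta=0$ in (ii). Then $w\neq0$ is fixed. Put $e=w/|w|$ and $s=|u|^2>1$, so that $k$ and $\kappa$ are affine functions of $s$. By (6),
$$e\cdot k=(1-s)\,e\cdot m,\qquad \Delta=s(1-s)(e\cdot m)^2+\varepsilon|w|^2\frac{s-1}{s}.$$
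Eliminating $e\cdot m$ gives
$$s(1-s)\Delta-s^2(e\cdot k)^2+\varepsilon|w|^2(1-s)^2=0 .$$
The left side is a polynomial in $s$ of degree at most four. It is not zero: at $s=0$ its value is $|w|^2$ if $\varepsilon=1$, and its derivative is $-\varrho^2$ if $\varepsilon=0$. Each root $s>1$ determines $m$ by (6), and hence $P$. There are at most four solutions.

In all other cases, place the origin on the screw axis, and in (ii) rescale to $\theta=1$. Then
$$w=(x,q),\qquad m=(\mu Jx,\zeta),\tag{10}$$
where $q$ and $\mu$ are constants and $P\mapsto(x,\zeta)$ is an affine bijection. In (i), $\mu=-\cot(\psi/2)$, with $\psi$ the rotation angle. In (ii), $\mu=-1$. In particular $\mu^2+\varepsilon>0$.

**Step 2: $q\ne0$.** With $\alpha=c^2$, equation (3) becomes $F_i=0$, where
$$F_i=\big(x\cdot y_i+q(z_i-\zeta)\big)^2-\alpha\Big(|y_i-\mu Jx|^2+(z_i-\zeta)^2+\varepsilon(|x|^2+q^2-\alpha)\Big).$$

We first show that $\alpha$ takes finitely many values. Passing to complex solutions for this purpose follows the spirit of bond theory for linkages [14]. Regard the $F_i$ as polynomials on $\mathbb C^4$, take a common zero with $|\alpha|\le1$, and let $M=\max\{1,|x_1|,|x_2|,|\zeta|\}$. An affine function is determined by its values at the anchors, and $q\ne0$. Hence, for constants $C_1,C_2>0$,
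$$C_1M^2\le\max_i|x\cdot y_i+q(z_i-\zeta)|^2\le C_2|\alpha|M^2 .$$
Thus $\alpha$ omits a disc about zero. By Chevalley's theorem it takes finitely many values.

Suppose there are infinitely many solutions. Then infinitely many share one value of $c$; call this set $\mathcal S$, and fix $\alpha=c^2$. By (2) and (10),
$$F_i=\alpha\big(L_i(P)^2-|P-h_i|^2\big),\qquad L_i=\frac{x\cdot y_i+q(z_i-\zeta)}{c}+\varepsilon c,$$
and $L_i$ is affine in $P$.

Next we show that $F_1,\dots,F_4$ are linearly independent. Suppose $\sum\beta_iF_i\equiv0$ with $\beta\ne0$. The coefficient of $\zeta x$ gives $\sum\beta_iy_i=0$.

- If $\alpha\ne q^2$, the coefficients of $\zeta^2$ and $\zeta$ give $\sum\beta_i=\sum\beta_iz_i=0$. This contradicts Assumption 1.
- If $\alpha=q^2$, the remaining coefficients give $\sum\beta_iz_iy_i=0$, $\sum\beta_i|y_i|^2=0$, and $\sum\beta_iy_iy_i^\top=q^2(\mu^2+\varepsilon)(\sum\beta_i)I$. Taking the trace shows $\sum\beta_i=0$. Hence $\sum\beta_if(h_i)y_i=0$ for every affine $f$, so $\beta_iy_i=0$ for each $i$. Some $y_i$ is therefore zero, and for it $F_i=-q^2(\mu^2+\varepsilon)|x|^2$. Thus $x=0$ on $\mathcal S$. Then $F_j=-q^2|y_j|^2$ forces every $y_j=0$, again a contradiction.

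If $\mathcal S$ is not contained in a line, choose three non-collinear points in it. On their plane, the polynomials of degree at most two vanishing at these points form a three-dimensional space. Some nonzero combination of the $F_i$ therefore vanishes on the plane, and so is a product of two affine functions. In every case, infinitely many points of $\mathcal S$ lie in one plane.

The restriction of $F_1$ to this plane has a nonzero quadratic part. Hence infinitely many points of $\mathcal S$ lie on a line or a nondegenerate conic, and all $F_i$ vanish on that curve. By Lemma 1 the anchors are coplanar. This contradiction shows that there are finitely many solutions.

**Step 3: $q=0$ and $\mu\ne0$.** Now $u$ is horizontal and $u\cdot m=0$. Equation (6) reads
$$k_h(u)=\mu c\,Ju,\qquad k_z(u)=\zeta,\qquad \Delta(u)=\varepsilon c^2(|u|^2-1).\tag{11}$$
So $u\in\mathbb R^2$ determines $c$ and $P$, and it satisfies
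$$\Gamma(u):=u\cdot k_h(u)=0,\qquad \mu^2|u|^2\Delta(u)=\varepsilon|k_h(u)|^2(|u|^2-1).\tag{12}$$
The polynomial $\Gamma$ is odd and has degree at most three. Suppose there are infinitely many solutions. If $\Gamma\not\equiv0$, infinitely many lie on the zero set of one irreducible real factor $f$ of $\Gamma$. By Bézout's theorem, any polynomial equation satisfied by these solutions holds on all of $\{f=0\}$. There are three cases.

*Case A: $\Gamma\not\equiv0$ and $f(0)=0$.* If $\varepsilon=0$, then $\Delta=0$ on $\{f=0\}$, contrary to $\Delta(0)=-\varrho^2$.

If $\varepsilon=1$, the second equation of (12) at $u=0$ gives $o_h=0$. Then $\Gamma$ is homogeneous, and $\{f=0\}$ is a line $u=te$ with $|e|=1$. Comparing coefficients of $t^6$ gives $-\mu^2|K(e)|^2=|K_h(e)|^2$. So $K(e)=0$ and $k_h=0$ on the line. This forces $c=0$, a contradiction.

*Case B: $\Gamma\not\equiv0$ and $f(0)\ne0$.* Since $\Gamma(0)=0$ and $f(-u)$ also divides $\Gamma$, either $f$ is an even quadratic or $f$ has degree one. In both cases
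$$\Gamma(u)=(o_h\cdot u)\,(1-G(u))$$
for a nonzero quadratic form $G$, with $G=1$ on $\{f=0\}$.

On this curve, $k$ equals the vector of quadratic forms $\tilde k=Go-K$. The factorization gives $u\cdot\tilde k_h\equiv0$, so $\tilde k_h=\nu(u)Ju$ for a linear form $\nu$. By (11), $c=\nu(u)/\mu$. By (2), our solutions therefore satisfy $P=\Pi(u)$ and $r_i=\rho_i(u)$, where $\Pi$ is a vector of quadratic forms and $\rho_i$ is a linear form. No $\rho_i$ is identically zero, since $P$ is not constant. The identity of binary quartic forms
$$|\Pi(u)-G(u)h_i|^2=G(u)\rho_i(u)^2\tag{13}$$
holds in infinitely many directions, and hence for all $u$.

Regard $\Pi$ and $G$ as linear functions of the symmetric $2\times2$ matrix $uu^\top$. The image under $\Pi$ of the affine plane $\{G=1\}$ of symmetric matrices lies in a plane $\mathcal P\subset\mathbb R^3$. Choose a real $e\ne0$ with $\rho_i(e)=0$.

If $G(e)=0$, the right side of (13) vanishes to order at least three at $e$. Then $\Pi-Gh_i=\rho_i^2\,p$ for a constant vector $p$, and $G=|p|^2\rho_i^2$. This makes $P$ constant, which is impossible.

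Thus $G(e)\neq0$, and (13) gives $h_i=\Pi(e)/G(e)\in\mathcal P$. This holds for every $i$, contradicting Assumption 1.

*Case C: $\Gamma\equiv0$.* Here $o_h=0$ and $k_h=\nu(u)Ju$, with $\nu\ne0$ because $c\ne0$. Rotate so that $\nu(u)=-\sigma u_2$ with $\sigma\ne0$, and write $y=(X,Y)$. Comparing coefficients of $u$ in (5) shows that, on the four anchors, each of
$$X^2+Y^2+z^2,\qquad X^2,\qquad Y^2+2\sigma X,\qquad Y(X-\sigma)$$
agrees with an affine function of $z$. So does $z^2-2\sigma X$.

Put $\omega=X-\sigma+\mathrm iY$. It follows that, on the anchors, $\omega^2=A'z+B'$ with complex constants $A',B'$, and that $|\omega|^2+2z^2$ is affine in $z$. The strictly convex function $|A'z+B'|+2z^2$ meets an affine function at most twice. Hence the anchors occupy at most two heights.

The height determines $X$, and determines $\omega$ up to sign. Each height therefore carries at most two anchors, and two anchors at one height both have $X=\sigma$. All four anchors then lie in the plane $X=\sigma$, a contradiction.

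Steps 1–3 prove (ii), and reduce (i) to half-turns.

**Step 4: $q=\mu=0$ and $\varepsilon=1$.** By (2), (4), and (6), every solution has the form (9).

Conversely, let $u\in\mathcal U$ and $m=k_z(u)e_3$. By (5),
$$(u\cdot y_i)^2=|h_i-m|^2+\Delta(u),\qquad\text{so}\qquad u\cdot y_i>|y_i| .\tag{14}$$
Thus $|u|>1$, and we may put $c^2=\Delta/(|u|^2-1)$. Expansion gives $|m\mp cu-h_i|^2=(u\cdot y_i\pm c)^2$. Using $|h_i-m|\ge u\cdot y_i/|u|$ in (14) gives $u\cdot y_i\ge|c||u|>|c|$. Hence $m\mp cu$ are ghosts of each other, and (1) assigns to them the vector $u$.

So (9) is exactly the solution set, and it is infinite precisely when $\mathcal U$ is. The two components of $k_h$ are even polynomials of degree at most two.

*Suppose that these components are linearly independent.* If $\mathcal U$ is infinite, they have a common factor of degree one whose zero line contains infinitely many points of $\mathcal U$. This line passes through the origin, since otherwise evenness would make the components proportional. Thus $o_h=0$ and $K_h(e)=0$ for a horizontal unit vector $e$ with all $e\cdot y_i>0$.

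With the origin at $o$, this says that $e\cdot h_i=\sqrt{A+Bz_i}$ for some $A,B$. Here $B\ne0$ by Assumption 1. For $u=\sqrt s\,e$,
$$k_h=0,\qquad k_z=-\tfrac12sB,\qquad \Delta=sA-\varrho^2-\tfrac14s^2B^2.\tag{15}$$
This $\Delta$ is positive for some $s>0$ exactly when $A>|B|\varrho$, which is Type I. Conversely, for any half-turn of Type I, (15) gives a segment in $\mathcal U$.

*Suppose that the components are linearly dependent.* By (5), this is equivalent to the existence of $\beta\ne0$ with
$$\sum\beta_i=\sum\beta_iz_i=\sum\beta_iz_i^2=0,\qquad \sum\beta_iy_iy_i^\top=0.\tag{16}$$
Indeed, if $\sum\beta_i=\sum\beta_iz_i=0$ and $n=\sum\beta_iy_i$, then $n\neq0$ and $2n\cdot k_h(u)=\sum\beta_i(|h_i|^2-(u\cdot y_i)^2)$. Every horizontal $n\ne0$ arises in this way.

If the heights are distinct, then $\beta_i$ is proportional to $1/\prod_{j\ne i}(z_i-z_j)$. The condition $k_h=0$ reduces to one nontrivial equation of the form "quadratic form equals constant". Such an equation has no isolated solution other than $u=0$. So $\mathcal U$ is infinite exactly when it is nonempty, which is Type II.

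If the heights are not distinct, (16) says that the $\beta_i$ sum to zero on each level. We show that $\mathcal U$ is then empty. Suppose $u\in\mathcal U$. By (14), the $y_i$ lie in an open half-plane.

- Suppose $\beta$ is supported on one level. The matrices $y_iy_i^\top$ of up to three pairwise nonparallel vectors are independent. So, after relabeling, $y_2=ty_1$ on that level, with $t>0$ and $t\ne1$. A third anchor on the level cannot be collinear with these two, so its coefficient vanishes. Then $\beta_1+\beta_2=\beta_1+t^2\beta_2=0$, which gives $\beta=0$.
- Otherwise, after relabeling, $z_1=z_2$, $z_3=z_4$, and $\beta=(\beta_1,-\beta_1,\beta_3,-\beta_3)$ with $\beta_1\beta_3\ne0$. By (16), the product of the linear forms given by $y_1-y_2$ and $y_1+y_2$ is proportional to the product given by $y_3-y_4$ and $y_3+y_4$. The two horizontal edges are not parallel, so $y_1+y_2$ is parallel to $y_3-y_4$. By (1) and the triangle inequality, $|u\cdot(y_3-y_4)|\le|y_3-y_4|$. Hence $|u\cdot(y_1+y_2)|\le|y_1+y_2|$, contradicting (14).

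This proves (i).

**Step 5: part (iii).** The axis of Type I is the vertical line through $o$. For Type II, moving the origin horizontally by $p$ changes $\sum\beta_iy_iy_i^\top$ by $-(np^\top+pn^\top)$, with $n\ne0$. So that axis is also unique.

Both families of layouts are semialgebraic of dimension at most 11. Type I is described by seven parameters $(o,\varrho,e,A,B)$ and four points on a curve. Type II is described by four heights, two coordinates of the axis, and eight coordinates $y_i$ subject to three equations. These equations are independent because the $y_i$ span the plane.

Finally, Type II needs four heights. In Type I, the anchors of each level lie on a horizontal line perpendicular to $e$, and two such lines are coplanar. ∎

## V. Deterministic Navigation Observer

Place the origin at $h_1$. From the readings $d=(d_2,d_3,d_4)$ compute $u$ by (1), and define $b$, $\chi$, and $\vartheta$ by
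$$2h_i\cdot b=|h_i|^2-d_i^2,\qquad \chi=\max\{0,1-|u|^2\},\qquad \vartheta=\sqrt{(u\cdot b)^2+\chi|b|^2}-u\cdot b .$$
Introduce the residual
$$\varphi(p;d)=\Big(u\times(p-b),\ \ |p-b|^2-|u|^2|p|^2,\ \ \chi(p-b)+\vartheta u\Big).\tag{17}$$
It is affine in $(p,|p|^2)$.

Suppose $d=\tau(P)$ with $P\in\mathcal W$. Then $P=b-r_1u$, and therefore
$$(1-|u|^2)r_1^2+2r_1\,u\cdot b=|b|^2,\qquad \ell=u\cdot b+(1-|u|^2)r_1 .$$
For $|u|\le1$, the square root in $\vartheta$ equals $\ell>0$. For $|u|>1$, it equals $u\cdot b>0$. Thus $\vartheta=\chi r_1$, and the coefficients of $\varphi$ are Lipschitz near $\tau(\mathcal W)$. With $E=p-P$,
$$\varphi=\Big(u\times E,\ \ (1-|u|^2)|E|^2-2E\cdot(r_1u+|u|^2P),\ \ \chi E\Big).\tag{18}$$
For $E=2cu$, the middle entry equals $4c|u|^2\big(c(1-|u|^2)-\ell\big)$. By Lemma 2, $\varphi=0$ exactly when $\tau(p)=\tau(P)$. Likewise, the part of (18) that is linear in $E$ has the same kernel as $d\tau(P)$.

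Define the *blind sets* as follows.

- In the six-axis case, they are the vertical lines and the sets $Z_S=\{P:\tau(SP)=\tau(P)\}$ for critical half-turns $S$. Each $Z_S$ is the axis of $S$ together with (9).
- In the known-attitude case, they are the single points of $\mathcal G$.

**Condition (E).** There are $T_0,\delta>0$ such that $P(t)$ never stays within distance $\delta$ of one blind set for an entire interval of length $T_0$.

**Theorem 2.** *Consider the bias-free system (7) under Assumptions 1 and 2.*

*(i) In both cases, the motion is uniformly observable if and only if (E) holds. Under (E), inequality (8) also holds with $\varphi(\hat P;\tau(P))$ in place of $\tau(\hat P)-\tau(P)$.*

*(ii) If the layout has no critical half-turn, a motion is uniformly observable in the six-axis case if and only if it would be so with an exact position sensor in place of $\tau$.*

*Proof.* **Necessity.** Suppose (E) fails, and fix any $T$. There are windows of length $T$ on which $P$ stays arbitrarily close to a blind set.

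In the six-axis case, let $S$ be the half-turn about the vertical line concerned, or the critical half-turn concerned. Then $(\Theta R,SP,\Theta V)$ is a candidate, with an attitude error of fixed size. The function $\tau\circ S-\tau$ has a Lipschitz constant independent of $S$, and it vanishes on the blind set. The left side of (8) is therefore arbitrarily small.

In the known-attitude case, pass to windows on which $P$ converges uniformly to a point $p\in\mathcal G\cap\mathcal W$. Constant translates of $P$ are candidates, so (8) would give
$$T|\tau(p+D)-\tau(p)|^2\ge\gamma\min\{1,|D|^2\}\quad\text{for all }D .$$
If $|u(p)|>1$, this is violated by the ghost or by a small null vector of Lemma 2. If $|u(p)|=1$, it is violated by $D=-tu$ as $t\to\infty$, because $\tau(p-tu)\to\tau(p)$.

**Sufficiency.** Every candidate has the form
$$\hat R=\Theta R,\qquad \hat P=\Theta P+D(t),\qquad \ddot D=\mathsf g-\Theta\mathsf g,$$
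with $\Theta\in\mathbb{SO}(3)$ constant. On a window of length at least one, put $M=\max|D|$ and $N=\|\Theta-I\|+M$. By Assumption 2 and Markov's inequality, the state error is at most a constant times $N$. It suffices to prove (8) with $N$ in place of that error.

Suppose this fails for one of the two residuals. Then for every large integer $j$ there are a window of length $j$ and a candidate whose integrated squared residual is less than $j^{-1}\min\{1,N_j^2\}$. Choose a subinterval of length $T_0$ containing a point where $|D_j|=M_j$, and shift it to $[0,T_0]$. By Markov's inequalities,
$$\max_{s,t\in[0,T_0]}|D_j(t)-D_j(s)|\le\frac{8T_0M_j}{j},\qquad |\mathsf g-\Theta_j\mathsf g|\le\frac{16M_j}{j^2}.\tag{19}$$
Along a subsequence, the shifted true paths converge uniformly to a continuous path $P_*$ in $\mathcal W$. By (E), $P_*$ is not contained in a blind set. After passing to further subsequences, one of three cases occurs.

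*(a) $N_j\to\infty$.* By (19), $\hat P_j/M_j$ tends uniformly to a constant unit vector $n$. For the TDOA residual, the limit gives $u(P_*)=-n$. For $\varphi$, divide the first two entries of (18) by $M_j$ and $M_j^2$ to obtain $u(P_*)\times n=0$ and $|u(P_*)|=1$. Either way, $u(P_*)$ is a constant unit vector. By Lemma 2, $P_*$ is a constant point of $\mathcal G$.

*(b) $N_j$ has a finite positive limit.* By (19), $(\Theta_j,D_j)$ converges to an element $S\ne\mathrm{id}$ of $\mathbb G$, and $\tau(SP_*)=\tau(P_*)$.

*(c) $N_j\to0$.* Then $(\Theta_j-I)/N_j$ tends to a skew matrix and $D_j/N_j$ tends to a constant vector, not both zero. By (19), the skew matrix annihilates $\mathsf g$. The limit is thus a nonzero $\xi\in\mathfrak g$. Dividing the residual by $N_j$ gives $d\tau(P_*)\xi(P_*)=0$.

The fixed points of $S$, and the zeros of $\xi$, form a vertical line or the empty set. By Theorem 1, in cases (b) and (c) the path $P_*$ lies either in a critical set $Z_S$, or in the union of a vertical line and a finite set. Since it is connected, it lies in a six-axis blind set. The same is true in (a).

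With known attitude, $S$ and $\xi$ are translations. Then $P_*$ is constant by Theorem 1 and belongs to $\mathcal G$ by (4). Every case gives a contradiction, which proves (i).

For an exact position sensor, repeat the argument with the residual $\hat P-P$. Case (a) is impossible, and cases (b) and (c) place $P_*$ on a vertical line. Necessity for vertical lines is unchanged. The exact condition is therefore (E) with vertical lines only, which proves (ii). ∎

### A. Observer and Implementation Steps

The observer combines state augmentation, as in [15], [12], with constrained minimum-energy estimation, as in [16]. Define
$$\Lambda(\mathbf X)=\big(1,\ \mathrm{vec}\,R,\ P,\ V,\ R^\top P,\ R^\top V,\ |P|^2,\ P\cdot V,\ |V|^2\big)\in\mathbb R^{25}.$$
Along (7),
$$\tfrac{d}{dt}R^\top P=-[\Omega]_\times R^\top P+R^\top V,\qquad \tfrac{d}{dt}R^\top V=-[\Omega]_\times R^\top V+a+R^\top\mathsf g,$$
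$$\tfrac{d}{dt}|P|^2=2P\cdot V,\qquad \tfrac{d}{dt}P\cdot V=|V|^2+a\cdot R^\top P+\mathsf g\cdot P,\qquad \tfrac{d}{dt}|V|^2=2a\cdot R^\top V+2\mathsf g\cdot V .$$
Hence $\dot\Lambda=\mathcal A(\Omega,a)\Lambda$ for an explicit matrix $\mathcal A$. By (17), also $\varphi(P;d)=\mathcal B(d)\Lambda$.

Choose $\lambda>0$, a positive semidefinite $H(0)$, and any upper bound $\bar B$ for $|P|$ and $|V|$. The observer has three steps.

1. Form $\mathcal A$ and $\mathcal B$ from the measurements.
2. Integrate the linear equation $\dot H=-\lambda H-\mathcal A^\top H-H\mathcal A+\mathcal B^\top\mathcal B$.
3. Output a global minimizer $\hat{\mathbf X}(t)$ of $\mathcal J_t=\Lambda^\top H(t)\Lambda$ over the states with $|P|,|V|\le\bar B$. In the known-attitude case, fix $R$ at the measured rotation.

Step 3 is a polynomial problem of fixed size, but it is not convex.

**Theorem 3.** *Let Assumptions 1 and 2 and condition (E) hold. There is $\eta_0>0$ such that, for every $H(0)\succeq0$, there is a constant $C$ with the following property. If all measurement errors are bounded by $\eta\le\eta_0$, then $H$ is bounded and*
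$$\|\hat{\mathbf X}(t)-\mathbf X(t)\|\le C\,(e^{-\lambda t/4}+\eta)\qquad(t\ge0).$$

*Proof.* After reordering, $\mathcal A$ is bounded and block triangular, with skew or zero diagonal blocks. Its transition matrix grows at most polynomially in either time direction. Thus $H$ is bounded.

For a state $\mathbf Y$, let $\mathbf Y(s)$ be the solution driven by the measured IMU signals that ends at $\mathbf Y$ at time $t$. Let $P_{\mathbf Y}(s)$ be its position, and let $d_m$ be the measured TDOA. Step 2 gives
$$\mathcal J_t(\mathbf Y)=e^{-\lambda t}\Lambda(\mathbf Y(0))^\top H(0)\Lambda(\mathbf Y(0))+\int_0^te^{-\lambda(t-s)}\big|\varphi(P_{\mathbf Y}(s);d_m(s))\big|^2ds .$$

Take for $\mathbf Y$ the true state, with the measured attitude substituted in the known-attitude case. Its attitude error at time $s$ is $O(\eta(1+t-s))$, so its position error is $O(\eta(1+t-s)^3)$. The residual vanishes on exact data, is quadratic in position, and has Lipschitz coefficients for small $\eta$. Its square is therefore at most $\eta^2$ times a polynomial in $t-s$. Also, $\Lambda(\mathbf Y(0))$ grows at most polynomially in $t$. By minimality,
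$$\mathcal J_t(\hat{\mathbf X}(t))\le C_1(e^{-\lambda t/2}+\eta^2).$$

For $t\ge T$, let $\mathbf X'$ be the candidate ending at $\hat{\mathbf X}(t)$, with the true attitude substituted in the known-attitude case. On $[t-T,t]$ it is uniformly bounded, and it is within $O(\eta)$ of the solution through $\hat{\mathbf X}(t)$ driven by the measured signals. Hence
$$\int_{t-T}^t|\varphi(P';\tau(P))|^2ds\le2e^{\lambda T}\mathcal J_t(\hat{\mathbf X}(t))+C_2\eta^2 .$$
Now apply Theorem 2(i). The estimation error is bounded by Step 3, which removes the minimum in (8) and also covers $t<T$. ∎

### B. Fewer Anchors, Short Windows, and Accelerometer Bias

*Fewer anchors.* Suppose the anchors lie in a plane, as three anchors always do. For a motion in a different, parallel plane, reflection in the anchor plane acts as a constant translation. It gives a second candidate with identical readings, even when the attitude is known. Such a motion can move horizontally forever. Four non-coplanar anchors are therefore the minimum for the property in Theorem 2(ii).

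*Short windows.* The open set where $|u|>1$ and $\ell\ne0$ contains $h_1+tu(h_1)$ for small $t>0$. On it, the map from $P$ to its ghost displacement $Q-P$ is smooth and, by Theorem 1, has finite fibers. By the constant rank theorem it has a smooth local inverse $\Phi$ near some $D_0$. The motion $\Phi(D_0+tD_1)$ and its ghost have equal accelerations. Thus every layout admits movements that are exactly ambiguous for a while, and $T$ in (8) cannot in general be taken arbitrarily small.

*Accelerometer bias.* Let $R(t)$ be a unit-rate yaw, and let $e_1$ be a horizontal unit vector. For small $\rho>0$, put
$$P(t)=\Phi\big(D_0+\rho R(t)e_1\big).$$
This periodic motion traces a simple closed curve, so it satisfies (E) for a layout without critical half-turns. Its ghost satisfies $\ddot Q=\ddot P-\rho Re_1$. The ghost therefore produces the same data if its accelerometer has the constant bias $\rho e_1$. Consequently, Theorem 2 does not extend unchanged to an unknown accelerometer bias.

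## VI. Numerical Examples

The following values are exact calculations. No simulation or flight test is reported.

**A staggered room.** Place two anchors at opposite floor corners of a rectangular room, and two on the ceiling above the other corners. Ghosts exist arbitrarily close to every anchor. Since only two heights occur, there is no critical half-turn. By Theorem 2, every periodic path that satisfies Assumption 2 and is not confined to a vertical line is uniformly observable without a magnetometer.

**Type I.** Take the anchors
$$(3,3,-12),\quad(4,11,-5),\quad(4,-11,-5),\quad(5,11,4).$$
They satisfy $|h_i|^2=162$ and $X_i^2=21+z_i$, with $21>\sqrt{162}$. By (9) and (15), the ghost curve contains the oval
$$\Big(\pm\sqrt{\tfrac{s\,(21s-162-s^2/4)}{s-1}},\ 0,\ -\tfrac s2\Big),\qquad |s-42|<6\sqrt{31},$$
which closes up at two points of the axis. At $s=16$, with $c=\sqrt{22/3}$, the points $(\pm4c,0,-8)$ have ranges $(12,16,16,20)\mp c$. Both give $\tau=(4,4,8)$.

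A vehicle can circle this oval forever while a twin with the opposite heading produces identical TDOA and six-axis IMU data.

**Type II.** Take the anchors
$$(1,1,1),\quad(1,-1,-1),\quad(2,2,4),\quad(2,-2,-4).$$
On them $XY=z$ and $X^2=Y^2=(z^2+4)/5$, so (16) holds. Here
$$\mathcal U=\{|u|^2=7,\ |u_1u_2|<2,\ u_1>|u_2|\},$$
and the ghost curve is
$$\pm\sqrt{(4-u_1^2u_2^2)/6}\;u-u_1u_2\,e_3,\qquad u\in\mathcal U.$$
Both exceptional types in Theorem 1 therefore occur.

## VII. Conclusion

For four non-coplanar TDOA anchors, a bias-free IMU, and bounded motion away from the anchors, the obstructions to uniform global observability have been determined completely. With known attitude, the only obstruction is lingering at a point of the ghost zone. With a six-axis IMU, it is lingering near a vertical line or near one of at most two explicit critical sets. For almost every layout, and for every layout on two heights, the six-axis condition is the same as for an exact position sensor. The corresponding classification with unknown IMU biases remains open.
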